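# One square or three: the size of exact duals for the Markowitz portfolio problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ securities with positive definite covariance matrix, Wanka's biobjective dual of the Markowitz problem has $n$ squares in its objective. We ask how far this number can be lowered if linear constraints with real coefficients and auxiliary variables are allowed, while weak and strong duality must hold exactly.

For rational data there is always such a dual with three squares whose size is polynomial in the bit length. With one square, certain rational markets of bit length polynomial in $n$ require size $2^n/n^{O(1)}$. This lower bound is optimal up to the polynomial factor.

## 1. The portfolio optimization problem

A market of $n$ securities is given by a vector $\mu$ of expected returns and a covariance matrix $\sigma$. **Throughout, $\sigma$ is positive definite.** A portfolio is a vector $x\ge0$ with $\mathbf 1^Tx=1$. Its expected return is $E(x)=\mu^Tx$ and its variance is $V(x)=x^T\sigma x$. The problem of Markowitz (1952) is
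$$(P)\qquad F(x)=(-E(x),\,V(x))^T\ \to\ \text{v-min}.$$

**Definition 1.** A portfolio $x$ is *efficient* if no portfolio $x'$ has $F(x')\le F(x)$ and $F(x')\ne F(x)$. It is *properly efficient* if, for some $t>0$, it attains
$$(P_t)\qquad \varphi(t)=\min_x\{V(x)-tE(x)\}.$$

Wanka (1999) proved weak and strong duality between $(P)$ and
$$(P^*)\qquad (z_1,\ z_2-y^T\sigma y)^T\ \to\ \text{v-max},$$
where $\lambda_1(\mu+z_1\mathbf 1)+\lambda_2(2\sigma y+z_2\mathbf 1)\le0$ must hold for some $\lambda_1,\lambda_2>0$. The quadratic form in $(P^*)$ has rank $n$. We study how much of it can be replaced by linear constraints, and at what cost.

## 2. Dual problems with few squares

**Definition 2.** Let $C$ be a polyhedron in the variables $(t,y,w,u)$, where $t,w\in\mathbb R$, $y\in\mathbb R^r$, and $u$ is a vector of auxiliary variables. The *dual with $r$ squares* defined by $C$ is
$$(P_C^*)\qquad G(y,z)=(z_1,\ z_2-|y|^2)^T\ \to\ \text{v-max}.$$
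Here $(y,z)$ is admissible if $(t,y,tz_1+z_2,u)\in C$ for some $t>0$ and some $u$. The *size* is the number of nonzero coefficients in the linear system describing $C$. These may be arbitrary real numbers.

**Definition 3.** The dual is *exact* if it has both of the following properties.

- *Weak duality:* no portfolio $x$ and admissible $(y,z)$ satisfy $G(y,z)\ge F(x)$ and $G(y,z)\ne F(x)$.
- *Strong duality:* every properly efficient $x$ has an admissible $(y,z)$ with $G(y,z)=F(x)$.

Write $\sigma=A^TA$, put $t=\lambda_1/\lambda_2$ and take $Ay$ as the new variable. Then $(P^*)$ becomes an exact dual with $n$ squares and size $O(n^2)$.

We show that with one square the worst-case size is $2^n$, up to a polynomial factor (Theorem 1). For rational data of bit length $L$, three squares and size $L^{O(1)}$ suffice (Theorem 2), although the efficient frontier may have exponentially many parabolic arcs. Theorem 2 asserts existence and makes no claim about the time needed to find the dual. We do not decide the case of two squares.

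The dual $(P^*)$ builds on Dorn (1960) and parallels the linear vector duality of Isermann (1978). For the general theory cf. Boţ, Grad and Wanka (2009). Ben-Tal and Nemirovski (2001) replace quadratic terms by small linear systems, but only approximately. Inverse parametric programming reproduces a given piecewise affine optimizer exactly, starting from its explicit description (cf. Hempel, Goulart and Lygeros (2013)). Exponentially long solution paths are known from Fathi (1979), Gärtner, Jaggi and Maria (2012) and Mairal and Yu (2012). Schmelzer and Hastie (2026) relate lasso paths to the Markowitz frontier.

Counting arcs cannot give our lower bound, since $(P^*)$ already describes them all with $n$ constraints. The transcendence argument of Fiorini, Rothvoß and Tiwary (2012) does not apply to rational data. We use the dimension argument of Shoup and Smolensky (1997); cf. Lee and Wei (2014) for another use of number fields to bound factorizations. The upper bound uses the factorization method of Yannakakis (1991) and two ideas of Hrubeš (2012, 2020), on distance matrices and on Boolean circuits. We know of no earlier exponential separation between exact formulations with different fixed numbers of squares.

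## 3. Conditions for exactness

**Proposition 1.** *$(P_C^*)$ is exact if and only if*

1. *$w-|y|^2\le\varphi(t)$ at all points of $C$ with $t>0$, and*
2. *every properly efficient portfolio solves $(P_t)$ for some $t>0$ at which equality is attained in 1.*

*Proof:* Given a point of $C$ with $t>0$ and a solution $x$ of $(P_t)$, put $z_1=-E(x)$ and $z_2=w-tz_1$. Then
$$G(y,z)-F(x)=(0,\ w-|y|^2-\varphi(t))^T.$$
So weak duality implies 1, and 2 implies strong duality. Under 1, every admissible point and every portfolio satisfy
$$(t,1)\,G(y,z)=w-|y|^2\le\varphi(t)\le(t,1)\,F(x).$$
This gives weak duality. If $G(y,z)=F(x)$, equality holds throughout, which gives 2. ∎

We recall the structure of the frontier (cf. Markowitz (1956)). The efficient portfolios form a continuous piecewise affine path $x(e)$, parametrized by the expected return $e$. The function $v(e)=V(x(e))$ is convex and strictly increasing. The maximal intervals on which $x(e)$ is affine are the *arcs*, and common ends of two arcs are *corners*.

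Inside an arc the support is a fixed set $S$, on which $\mu$ is not constant. The set $S$ determines the affine map by a linear system. It also determines the ends of the arc by linear programming, since the Kuhn–Tucker conditions for fixed $S$ are linear. Hence there are at most $2^n$ arcs. If there is none, the single point $t=1$, $y=0$, $w=\varphi(1)$ defines an exact dual. We exclude this case from now on.

Let $X$ be the disjoint union of the closed arcs. Each point of $X$ has a portfolio $x$, values $e,v$, and a slope $t=dv/de$ taken along its own arc. By convexity, $x$ minimizes $V-tE$. Every properly efficient portfolio occurs in $X$ with $t>0$.

For two points $x,x'$, a prime denotes the value at $x'$, and $\Delta f=f-f'$. Put
$$D(x,x')=v'-v-t(e'-e).$$
The Kuhn–Tucker conditions give $2\sigma x-t\mu=\pi(x)+w\mathbf 1$ for some $w$, with $\pi(x)\ge0$ and $\pi(x)^Tx=0$. Therefore
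$$D(x,x')=V(x-x')+\pi(x)^Tx'.\tag{1}$$

**Proposition 2.** *Let $\Phi:X\to\mathbb R^r$ satisfy $M:=D-|\Delta\Phi|^2\ge0$. Then the points $(t,-\Phi,\ v-te+|\Phi|^2)$, $x\in X$, satisfy all the inequalities*
$$\ell_{x'}(t,y,w):=v'-|\Phi'|^2-te'-2\Phi'^Ty-w\ge0,\qquad x'\in X.\tag{2}$$
*Every polyhedron whose projection contains these points and satisfies (2) defines an exact dual. If $M=\sum_{k=1}^m f_k(x)g_k(x')$ with $f_k,g_k\ge0$, there is such a polyhedron of size $O((m+r)^2)$.*

*Proof:* The value of $\ell_{x'}$ at the point belonging to $x$ is $M(x,x')$. Taking for $x'$ the solution of $(P_t)$, inequality (2) gives $w-|y|^2\le\varphi(t)-|y+\Phi'|^2$. The listed points satisfy $w-|y|^2=\varphi(t)$, so Proposition 1 applies.

For the last assertion, impose $u\ge0$ and $\ell_{x'}(t,y,w)=\sum_k u_kg_k(x')$ for all $x'$. The listed points are obtained with $u_k=f_k(x)$. At most $m+r+2$ of the equations are independent, and the others can be dropped. ∎

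## 4. Duals with one square

For $|S|\ge2$ put $A_S=\mathbf 1^T\sigma_S^{-1}\mathbf 1$, $B_S=\mathbf 1^T\sigma_S^{-1}\mu_S$ and $\kappa_S=\mu_S^T\sigma_S^{-1}\mu_S-B_S^2/A_S$. If the solution of $(P_t)$ has support $S$, then
$$\varphi(t)=\frac{1-tB_S}{A_S}-\frac{\kappa_S}{4}t^2.\tag{3}$$
We have $\kappa_S>0$ unless $\mu$ is constant on $S$.

**Theorem 1.** *For every $n\ge2$ there is a rational market of bit length $n^{O(1)}$, with $\sigma$ positive definite, for which every exact dual with one square has size at least $2^n/n^{O(1)}$. Conversely, size $O(2^n)$ suffices whenever $\sigma$ is positive definite.*

*Proof:* Take the market and the family $\mathcal S$ of Lemma 1 below, and put $N=|\mathcal S|$. Let $C$ define an exact dual with one square and $m$ nonzero coefficients.

Fix $S\in\mathcal S$ and let $t$ range over its interval from Lemma 1. The Kuhn–Tucker equations on $S$ determine $t$ from the solution of $(P_t)$. By Proposition 1, the maximum of $w-y^2$ over the section of $C$ at $t$ is therefore attained and equals (3).

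For infinitely many $t$, a maximizer lies in the relative interior of one and the same face. By concavity it is also a maximizer over the section of the affine hull of that face. Project these affine sections to the $(y,w)$-plane. They are translates of one linear space, and this space does not contain $(0,1)$.

If the space were a line, the maximum would be affine in $t$, contradicting (3). Hence $y$ and $w$ are affine functions of $t$ on the affine hull. By (3), the slope of $y$ is $\pm\sqrt{\kappa_S}/2$. Cramer's rule, applied to the active constraints, gives
$$\sqrt{\kappa_S}/2=\pm g_S/h_S,$$
where $g_S,h_S$ are nonzero minors of the constraint matrix.

By Lemma 1 the $2^N$ subproducts of the $\kappa_S$ are distinct modulo rational squares. Their square roots are thus linearly independent over $\mathbb Q$ (cf. Besicovitch (1940)). So are the numbers
$$\prod_{S\in\mathcal T}g_S\prod_{S\in\mathcal S\setminus\mathcal T}h_S,\qquad\mathcal T\subseteq\mathcal S.$$
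Each is an integer polynomial in the $m$ coefficients, of degree at most $N$ in each coefficient. Hence $2^N\le(N+1)^m$, which gives $m\ge N/\log_2(N+1)\ge N/n$.

For the upper bound, let $a>0$ be the coefficient of $e^2$ in $v$ on an arc. Let $\Phi$ be $\sqrt a$ times the distance from $e$ to the nearer end of the arc. On a single arc, $D=a(\Delta e)^2\ge(\Delta\Phi)^2$.

For points on different arcs, let $\xi,\xi'$ be their distances to the ends that face each other. Integrating the monotone slope of $v$ gives
$$D\ge a\xi^2+a'\xi'^2\ge\Phi^2+\Phi'^2\ge(\Delta\Phi)^2.$$
Inequality (2) is affine in $e'$ on each half arc. It therefore suffices to impose it at the ends and midpoints of the arcs. ∎

**Lemma 1.** *There are a rational market of bit length $n^{O(1)}$, with $\sigma$ positive definite and distinct $\mu_i$, and a family $\mathcal S$ of $2^n/n^{O(1)}$ sets with at least two elements, such that:*

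1. *each $S\in\mathcal S$ is the support of the solution of $(P_t)$ on an open interval of positive $t$;*
2. *no nonempty subproduct of the $\kappa_S$, $S\in\mathcal S$, is a rational square.*

*Proof:* We first use a doubling construction of the kind found in Mairal and Yu (2012). Put
$$\mu_k=-10^k,\qquad\sigma_{kk}=10^{-k},\qquad\sigma_{ik}=\sigma_{ki}=2\cdot10^{-k}\quad(i<k).$$
Add the securities one at a time, and write $c=10^k$ at step $k$. Suppose the previous matrix is positive definite and $\mathbf 1^T\sigma^{-1}\mathbf 1=\alpha c$ with $\alpha\le1/5$. Initially $\alpha=0$. The new Schur complement is $(1-4\alpha)/c>0$. The new value of $\mathbf 1^T\sigma^{-1}\mathbf 1$ is $c(1-3\alpha)/(1-4\alpha)\le2c$. By induction, $\sigma$ is positive definite.

After step $k$, every $S\subseteq\{1,\dots,k\}$ has a vector $\xi\ge0$ with support $S$ and a number $\tau$ such that $\sigma\xi-\mu-\tau\mathbf 1$ is zero on $S$ and positive off $S$. Moreover, $0\le\tau\le3\cdot10^k$ and $\mathbf 1^T\xi\le2\cdot100^k$.

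Indeed, start with $\tau=0$ at $k=0$. An old pair remains valid with $\xi_k=0$, because $\tau<c$. To add $k$ to the support, put $\xi_k=2\cdot\mathbf 1^T\xi+c(c-\tau)$ and increase $\tau$ by $2\xi_k/c$. The old residuals are unchanged and the new one is zero. The bounds persist since $0<\xi_k\le1.04c^2$.

For $S\ne\emptyset$, the portfolio $\xi/\mathbf 1^T\xi$ solves $(P_t)$ with $t=2/\mathbf 1^T\xi$. Varying $\tau$ slightly yields an interval of $t$. For fixed $\tau$, Cramer's rule expresses all the required conditions as strict polynomial inequalities in the data, with degree and coefficient bit length $n^{O(1)}$. So assertion 1, positive definiteness and distinctness of the $\mu_i$ survive perturbations of size $\delta=2^{-n^{O(1)}}$.

Now consider the $2^{n-1}-1$ sets $S\ni n$ with $|S|\ge2$. Write $\kappa_S=U_S/T_S$, where $T_S=A_S\det\sigma_S$. Up to sign, $T_S$ is the determinant of $\sigma_S$ bordered by $\mathbf 1$, and $U_S$ is that of $\sigma_S$ bordered by $\mathbf 1,\mu_S$. Both are affine in $\sigma_{nn}$. Its coefficient in $T_S$ is $T_{S\setminus\{n\}}>0$.

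For $\sigma=\operatorname{diag}(s_i)$ we have, with all indices in $S$,
$$T_S=\Big(\prod s_i\Big)\sum\frac1{s_i},\qquad U_S=\Big(\prod s_i\Big)\sum_{i<j}\frac{(\mu_i-\mu_j)^2}{s_is_j}.$$
Generically, the root of $T_S$ in $s_n$ is thus a root of no other $T_{S'}$ and of no $U_{S'}$. The corresponding resultants are nonzero polynomials in the data, and their product has degree $2^{O(n)}$. On a sufficiently fine grid there is therefore a perturbation of size at most $\delta/2$ and bit length $n^{O(1)}$ at which none vanishes. Fix it.

Increasing $\sigma_{nn}$ further by $2^{-l}k$ gives
$$\kappa_S=\frac{a_Sk+2^lb_S}{c_Sk+2^ld_S},$$
with integers $a_S,b_S,c_S,d_S$ of bit length $n^{O(1)}$ that do not depend on $k,l$. The integers $c_S$, $c_Sb_{S'}-a_{S'}d_S$ and, for $S\ne S'$, $c_Sd_{S'}-c_{S'}d_S$ are nonzero. Let $Y=2^{n^{O(1)}}$ exceed their absolute values. A prime $p>Y$ that divides one denominator then divides no other denominator and no numerator.

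Choose $l=n^{O(1)}$ with $4Y^22^{-l}\le\delta/2$, and choose $k$ uniformly from $\{1,\dots,4Y^2\}$. A prime $p\in(Y,2Y]$ divides a given denominator exactly once for at least $p-1$ values of $k$, hence with probability at least $1/(4Y)$. There are $\Omega(Y/\log Y)$ such primes, and each denominator has only $n^{O(1)}$ prime factors.

So each $S$ has such a prime with probability $1/n^{O(1)}$. For some $k$, at least $2^n/n^{O(1)}$ sets have one. They form $\mathcal S$, and their primes prove assertion 2. ∎

**Remark.** For any $r$, a face of $C$ accounts for at most one of the parabolas (3). A polyhedron with $m$ inequalities in $d$ variables has at most $(m+1)^d$ nonempty faces. For the market of Lemma 1, an exact dual of polynomial size thus needs $\Omega(n/\log n)$ variables in total. The auxiliary variables in Theorem 2 are therefore necessary.

## 5. Nonnegative factorizations

From now on, "polynomial" refers to the bit length $L\ge n$ of the data. A function is *bounded* if its absolute value is at most $2^{L^{O(1)}}$. A *scale* is a number $2^{-b}$ with $b$ a nonnegative integer of size $L^{O(1)}$.

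A *kernel* is a function of a row $x$ and a column $x'$, defined on a product set called a *rectangle*. We write $M_1\succeq M_2$ if $M_1-M_2$ is a sum of polynomially many products $f(x)g(x')$ with $f,g\ge0$. Polynomially many such relations can be added, and a fixed number of kernels $\succeq0$ can be multiplied. A relation can be checked separately on polynomially many rectangles that partition the domain.

A kernel has *height* at most $\beta$ if it is a sum of polynomially many products $f_k(x)g_k(x')$ with $\sum_k\sup|f_k|\sup|g_k|\le\beta$. Height is subadditive and submultiplicative.

Parts (iii) and (v) of the next proposition adapt the arguments of Hrubeš (2012, 2020).

**Proposition 3.**

(i) *If $\Lambda\succeq\pm W$ and $\theta$ has height at most $\beta$, then $\beta\Lambda\succeq\pm\theta W$. In particular, $\beta\succeq\pm\theta$.*

(ii) *$(\Delta f)^2\succeq(\Delta|f|)^2$.*

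(iii) *If $k$ is bounded and integer valued, then $(\Delta k)^2\succeq\pm\Delta k$.*

(iv) *If $f$ is bounded and $\beta$ is a scale, then $(\Delta f)^2\succeq\theta\Delta f$ for some $\theta$ of height at most $\beta$.*

(v) *Suppose a Boolean circuit of polynomial size computes a rational number $g$ from a bounded integer $k$. Then $K(\Delta k)^2\succeq\pm\Delta g$, where $\log K$ is polynomial in the size of the circuit, inputs and outputs included.*

*Proof:* (i) It suffices to treat $\theta=f(x)g(x')$ with $|f|,|g|\le1$. We have
$$2(\Lambda+\theta W)=(1+\theta)(\Lambda+W)+(1-\theta)(\Lambda-W)$$
and $2(1\pm\theta)=(1+f)(1\pm g')+(1-f)(1\mp g')$.

(ii) The difference is $4(f_+f'_-+f_-f'_+)$, in terms of positive and negative parts.

(iii) Shift $k$ into $\{0,\dots,2^b-1\}$. Write $k-(2^b-1)/2=\varepsilon_1(k_1+\frac12)$ with $\varepsilon_1=\pm1$ and $0\le k_1<2^{b-1}$. Repeat with $k_1$, and so on, until $k_b=0$. For $\theta\in\{0,\pm1\}$ put $\theta_j=\theta\varepsilon_1\cdots\varepsilon_j$, a function of the row. Telescoping gives
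$$(\Delta k)^2+\theta\Delta k=\sum_{j=1}^b[\varepsilon_j\ne\varepsilon_j']\,(2k_j+1+\theta_j)(2k_j'+1).\tag{4}$$
Here brackets denote indicators. Each term is a sum of two nonnegative products.

(iv) Write $f=\beta k+\chi$ with $k$ integral and $|\chi|\le\beta/2$. Put $\theta=\Delta\chi$. Then $(\Delta f)^2-\theta\Delta f=\beta^2(\Delta k)^2+\beta\theta\Delta k\succeq0$ by (i) and (iii).

(v) By (4), $(\Delta k)^2\succeq\Lambda_0:=\sum_j[\varepsilon_j\ne\varepsilon'_j]$. The signs determine $k$ by a small circuit, so we may take them as the inputs.

If a gate $c$ has inputs $a,b$, then $[a\ne a']+[b\ne b']-[c\ne c']$ is nonnegative and has at most four different rows. It is thus a sum of four nonnegative products. Let $\Lambda_j$ be $\Lambda_0$ plus the indicators $[c\ne c']$ of the first $j$ gates. Then $3\Lambda_{j-1}\succeq\Lambda_j$. Adding positive multiples of these relations gives $3^j\Lambda_0\succeq\Lambda_j$.

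Since $[c\ne c']\succeq\pm\Delta c$, the assertion follows for integer outputs. For $g=p/q$ with $q\ge1$, apply (i) to
$$\Delta g=\frac{\Delta p}{q}-\frac{p'}{qq'}\Delta q.\qquad∎$$

**Proposition 4.** *Let $f$ be bounded, $\omega$ a scale, and $P,Q\le L^{O(1)}$ positive integers with $P>2Q+2$. Split rows and columns according to $\lfloor f/\omega\rfloor\bmod P$. On each of the $P^2$ rectangles, one of the following holds.*

(a) *$(\Delta f)^2\succeq Q^2\omega^2$.*

(b) *$f=\omega(Pk+p)+\chi$, with an integer constant $p$, an integer function $k$, and $|\chi|\le(Q+1)\omega$. Moreover, $\lfloor\chi/\omega\rfloor$ is constant on the rows and constant on the columns.*

*Proof:* If the two residues have cyclic distance at most $Q$, take $p$ to be the row residue. This gives (b).

Otherwise put $\varepsilon=Q/P$. Then $\Delta f=\omega P(j+\theta)$, where $j=\Delta k$ for integer functions on the rows and columns, and $\theta\in[\varepsilon,1-\varepsilon]$ is a row function plus a column function. We have
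$$(j+\theta)^2-\varepsilon^2=\big((1-\theta)^2-\varepsilon^2\big)j^2+2\big(\theta(1-\theta)+\varepsilon^2\big)j(j+1)+(\theta^2-\varepsilon^2)(j+1)^2.$$
A nonnegative sum of a row function and a column function is $\succeq0$, as one sees by moving a constant between them. So the three coefficients are $\succeq0$. Proposition 3(iii) handles the other factors. ∎

Call a rational valued function $g$ *readable from $f$ at scale $h$* if a circuit of polynomial size outputs $g(x)$ from every multiple of $h/16$ within $h/8$ of $f(x)$. Given $\Lambda$ and $K$, call $g$ *controlled* if $K\Lambda\succeq\pm\Delta g$.

**Proposition 5.** *Let $f$ be bounded and $h$ a scale. The domain splits into $256$ rectangles, on each of which there are $\Lambda\succeq0$ and a bounded $\chi$ with*
$$(\Delta f)^2\succeq\Lambda+(\Delta\chi)^2.$$
*The function $f-\chi$ and all functions readable from $f$ at scale $h$ are controlled. Here $\log K$ is polynomial in the circuit size, $\log(1/h)$ and $\log(2+\sup|f|)$.*

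*Proof:* Use Proposition 4 with $P=16$, $Q=1$ and $\omega=h/16$. In case (a) take $\Lambda=\omega^2$ and $\chi=0$. Every bounded function is then controlled, by Proposition 3(i).

In case (b), $\Delta f=h\Delta k+\Delta\chi$, and $2h\Delta\chi$ has height at most $h^2/2$. Hence $\Lambda=\frac12h^2(\Delta k)^2$ works. The number $f-\chi$ is a multiple of $h/16$ within $h/8$ of $f$, and it is computed from $k$. So Proposition 3(v) applies. ∎

## 6. Duals with three squares

**Theorem 2.** *Every rational market of bit length $L$ with $\sigma$ positive definite has an exact dual with three squares and size $L^{O(1)}$.*

*Proof:* By Proposition 2 it suffices to find $\Phi:X\to\mathbb R^3$ with $M=D-|\Delta\Phi|^2\succeq0$.

*Step 1: the data of the arcs.* Multiplying $\mu$ by a scale only rescales $t$, so we may assume that $\sigma-2\mu\mu^T$ is positive semidefinite. Rational diagonalization and the four-square theorem give
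$$V=\sum_{i=0}^{\nu-1}\rho_i^2,\qquad\nu=4n+2,\qquad\rho_0=\rho_1=e,$$
with rational linear forms $\rho_i$ of polynomial bit length. By (1),
$$D\succeq\sum_i(\Delta\rho_i)^2.\tag{5}$$

By Section 3, the ends of an arc and the coefficients of $x(e)$ on it are computable from its support in polynomial time. In particular, all arcs have length at least some scale $H$.

Rational convex quadratic programs are exactly solvable in polynomial time (Kozlov, Tarasov and Khachiyan (1980)). So a circuit of polynomial size finds the support, and hence the data, of an arc from any interior point of polynomial bit length. For this purpose we regard the first and last arcs as prolonged to infinity.

*Step 2: the map $\Phi$.* On each arc let $\tau$ be the first of $\rho_1,\dots,\rho_{\nu-1}$ whose slope has largest absolute value. We call it the *leading form*. Put $\alpha_i=d\rho_i/d\tau$, so that $|\alpha_i|\le1$.

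Apply Lemma 2 below to the product of the numerator and denominator of $|\alpha|^2$. This gives $\gamma\in\mathbb R^3_+$ with $|\gamma|^2=|\alpha|^2\le\nu$. Each coordinate of $\gamma$ is a fixed linear combination, with bounded real coefficients, of $O(1)$ rationals computed by a circuit from the data of the arc.

Let $\omega=2^{-b}$ be a scale, to be chosen last. Put $s_0=\operatorname{dist}(\tau,2\omega\mathbb Z)$, and let $d^-,d^+$ be its values at the two ends of the arc. Define
$$s=\operatorname{dist}(s_0,\{d^-,d^+\}),\qquad\Phi=s\gamma.$$
Then $0\le s\le\omega$, and $s$ is $1$-Lipschitz in $\tau$ and vanishes at both ends. With $a$ again denoting the coefficient of $e^2$ in $v$, either end $c$ therefore satisfies
$$\Phi\ge0,\qquad|\Phi|^2\le a(e-c)^2.\tag{6}$$

Let $\eta<H/2$ be another scale. Let $X_+$ consist of the points within $\eta$ of the right end of their arc, where that end is a corner. Define $X_-$ in the same way with left ends. These two sets and the remaining points split $X\times X$ into nine rectangles.

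*Step 3: the rectangles $X_+\times X_-$ and $X_-\times X_+$.* Write $e=c+\xi$, where $c$ is the nearby corner. Let $\hat x$ be that end of the point's own arc, and $\hat t$ its slope. Let $t^*$ be the one-sided slope of $v$ at $c$ on the side where the columns lie. Thus $t^*=\hat t$ on the columns. Expanding both parabolas gives
$$\begin{aligned}M={}&D(\hat x,\hat x')+2a\xi\,\Delta c-\xi'\Delta t^*\\&+(a\xi^2-|\Phi|^2)+(a'\xi'^2-|\Phi'|^2)+2\Phi^T\Phi'-2a\xi\xi'+(t^*-\hat t)\xi'.\end{aligned}$$
Every term in the second line is $\succeq0$. This follows from (6), the opposite signs of $\xi$ and $\xi'$, and the convexity of $v$.

Adding $\pm H/2$ to an approximation of $c$ locates the two adjacent arcs. So $c$, $t^*$ and all $\rho_i(\hat x)$ are readable from $c$ at scale $H$.

Apply (5) to $D(\hat x,\hat x')$ and Proposition 5 to its first square. Then apply Proposition 3(iv), with $\beta=\eta$, to all remaining squares. On each resulting rectangle,
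$$M\succeq\Lambda+\sum_j\theta_j\Delta g_j.$$
There are $O(\nu)$ terms, each $g_j$ is controlled, and each $\theta_j$ has height at most $\eta\,2^{L^{O(1)}}$. Neither the latter factor nor $K$ depends on $\eta$ or $\omega$. For a sufficiently small scale $\eta$, Proposition 3(i) gives $M\succeq0$. Fix this $\eta$.

*Step 4: the other rectangles.* Each of them avoids $X_+$ or avoids $X_-$. We treat the first case, the second being symmetric. The interval $(e,e+\eta)$ now lies inside the point's own, possibly prolonged, arc. Adding $\eta/2$ to an approximation of $e$ shows that the data of this arc are readable from $e$ at scale $\eta$.

So are $d^\pm/\omega$. If $\tau=p/q$ at an end, one only needs $2^bp\bmod2q$. Repeated squaring finds it with a circuit of size $L^{O(1)}\log b$.

By (5) and Proposition 5, we may therefore work on a rectangle where
$$D\succeq\Lambda+\sum_i(\Delta\tilde\rho_i)^2,\qquad\tilde\rho_i=\alpha_i\tau+\beta_i.\tag{7}$$
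Here $\tilde\rho_i=\rho_i$ for $i\ge1$, and $\rho_0-\tilde\rho_0$ is bounded and controlled. The following functions are also controlled: $\alpha_i$, $\beta_i$, the coordinates of $\gamma$, the indicator of each choice of leading form, and
$$d_1=(d^-+d^+)/2,\qquad d_2=|d^+-d^-|/2.$$
The constant satisfies $\log K\le(L\log b)^{O(1)}$.

Call a kernel *negligible* if it is a sum of $O(\nu)$ terms $\theta\Delta g$, with $g$ controlled and $\theta$ of height at most $\omega\,2^{L^{O(1)}}$, the exponent being independent of $b$. Put $Q=4\nu$ and $P=2\nu(4Q+5)$. Since $\log K$ grows only polylogarithmically in $b$, we can choose $b=L^{O(1)}$ so large that
$$KQ^2\omega^2\le1\qquad\text{and}\qquad\Lambda+Z\succeq0\tag{8}$$
for the negligible kernels $Z$ arising below.

Split the rectangle according to the leading forms of row and column. If they differ, some controlled indicator has difference $1$. Then $K\Lambda\succeq1$, and so $\Lambda\succeq Q^2\omega^2$. If they agree, split further by Proposition 4, applied to $\tau$. In its case (a), $(\Delta\tau)^2\succeq Q^2\omega^2$.

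In both situations, apply Proposition 3(iv) with a sufficiently small scale to the unused squares in (7). This gives $D\succeq Q^2\omega^2+\theta$ with $\theta$ of height at most $\omega^2$. The height of $|\Delta\Phi|^2$ is at most $12\nu\omega^2$. Since $Q^2\ge12\nu+1$, we obtain $M\succeq0$.

There remains case (b), in which $\tau=\omega(Pk+p)+\chi$. Put $W=\omega P\Delta k$ and $g_i=\tilde\rho_i-\alpha_i\chi$. Then
$$\Delta g_i=\alpha_iW+(\tau'-\chi')\Delta\alpha_i+\Delta\beta_i,\qquad\Delta(\alpha_i\chi)=\alpha_i\Delta\chi+\chi'\Delta\alpha_i.\tag{9}$$
The leading form contributes $W^2+2W\Delta\chi+(\Delta\chi)^2$ to (7). For every other $i$, Proposition 3(iv) applied to $g_i$ gives
$$(\Delta\tilde\rho_i)^2\succeq\big(\theta_i+2\Delta(\alpha_i\chi)\big)\Delta g_i+\big(\Delta(\alpha_i\chi)\big)^2,$$
with $\theta_i$ of height at most $\omega$. The factor of $\Delta g_i$ has height at most $(4Q+5)\omega$. Summing and using (9), we get
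$$D\succeq\Lambda+W^2+\Theta W+|\alpha|^2(\Delta\chi)^2+Z_1,$$
where $Z_1$ is negligible and $\Theta$ has height at most $P\omega$. By Proposition 3(i) and (iii), $W^2+\Theta W\succeq0$.

Moreover, $\Delta\Phi=\gamma\Delta s+s'\Delta\gamma$, so $|\Delta\Phi|^2-|\alpha|^2(\Delta s)^2$ is negligible. Thus
$$M\succeq\Lambda+|\alpha|^2\big((\Delta\chi)^2-(\Delta s)^2\big)+Z_2\tag{10}$$
with $Z_2$ negligible.

Since $P$ is even, $s_0=\operatorname{dist}(\chi+\omega p,2\omega\mathbb Z)$. The kernel $(\Delta\chi)^2-(\Delta s_0)^2$ is therefore nonnegative. It is affine in the row variable $\chi$ on the interval given by Proposition 4(b). Interpolating between the ends of that interval yields $(\Delta\chi)^2\succeq(\Delta s_0)^2$.

Finally, $s=\big||s_0-d_1|-d_2\big|$. If $|f|,|d|\le\omega$ and $d$ is controlled, then $(\Delta f)^2-(\Delta(f-d))^2$ is negligible. Using this and Proposition 3(ii) twice gives $(\Delta s_0)^2\succeq(\Delta s)^2+Z_3$ with $Z_3$ negligible. Now (8) and (10) yield $M\succeq0$.

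Only polynomially many rectangles have been used, so $M\succeq0$ on $X\times X$. ∎

**Lemma 2.** *For every $l$ there are a set of $O(1)$ positive integers of bit length $O(l)$ and a circuit of size $l^{O(1)}$ that writes every integer $1\le A<2^l$ as*
$$A=c\,(p_1^2+p_2^2+p_3^2),$$
*with $c$ in the set and rational $p_i\ge0$.*

*Proof:* We follow Dirichlet's proof of the three-square theorem, which Pollack and Schorn (2019) made algorithmic under the extended Riemann hypothesis. The factor $c$ lets us avoid that hypothesis.

We use the following result of Alford, Granville and Pomerance (1994, Introduction and Section 2). For large $Y$ there is a set of $O(1)$ exceptional integers, each exceeding $\log Y$, with this property. If $q\le Y^{1/3}$ is divisible by none of them, then every reduced residue class modulo $q$ contains at least $\pi(Y)/(2\phi(q))$ primes up to $Y$. Here $\pi$ counts primes and $\phi$ is Euler's function.

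We may assume $l$ is large. Take $Y=2^{3l+9}$. Let $\Pi$ contain $2$ and one odd prime factor of each exceptional integer up to $Y$ that has one. Remove from $A$ all prime factors in $\Pi$, and call twice the result $m$. Then $A/m$ is a rational square times a squarefree product $c$ of primes in $\Pi$. Also $m\equiv2\pmod4$, and no exceptional integer divides $4m$.

Random sampling therefore finds a prime $p\le Y$ with $p\equiv m-1\pmod{4m}$ in expected polynomial time. Write $p=dm-1$. Since $p\equiv d\equiv1\pmod4$, reciprocity for Jacobi symbols gives
$$\Big(\frac{-d}{p}\Big)=\Big(\frac pd\Big)=\Big(\frac{-1}{d}\Big)=1.$$
Find $j$ with $j^2\equiv-d\pmod p$, again in expected polynomial time. The integer matrix
$$\begin{pmatrix}(j^2+d)/p&j&1\\ j&p&0\\ 1&0&m\end{pmatrix}$$
is positive definite and has determinant $dm-p=1$. Every such ternary form is integrally equivalent to the sum of three squares. Lattice reduction in dimension three finds the equivalence in polynomial time. The third basis vector then represents $m$ as a sum of three squares.

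The output can be checked. After polynomially many repetitions, the failure probability is below $2^{-l}$ for each $A$. One choice of random bits therefore works for all $A<2^l$ (cf. Adleman (1978)). Fixing it, together with $\Pi$, gives the circuit. ∎
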